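\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algorithmicx}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\oracle}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\title{Clustering with Queries under Semi-Random Noise\\ of Unknown and Uneven Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Ma and Tzamos \cite{DMT22} gave an efficient algorithm for clustering with same-cluster queries when each answer is handed to an adversary with probability $p<1/2$. Their algorithm must be told $p$, and this one bound must hold for every pair of points. We give algorithms that are told nothing about the noise, and that recover a large cluster according to the noise on that cluster alone.

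In our model each pair has its own unknown corruption probability, which may be as large as $1/2$. Let $\delta_i$ be the least value of $1-2p_{uv}$ over the pairs touching the $i$-th cluster, and let $\delta=\min_i\delta_i$. For $n$ points in $k$ clusters, we give a deterministic, parameter-free, polynomial-time algorithm that with high probability outputs only true clusters, even when $\delta=0$. It finds every cluster of size $\Omega((k+\log n)/\delta^2)$ with $O(n(k+\log n)/\delta^2+k^2(k+\log n)^2/\delta^4)$ queries. It also finds the $i$-th cluster whenever its size is $\Omega(\sqrt{n\log n}/\delta_i)$. A second algorithm finds each cluster of the latter kind after a number of queries that depends only on $n$, its size and $\delta_i$. The main tool is a semidefinite certificate that a set is exactly a cluster, which is sound at every noise rate up to $1/2$.
\end{abstract}

\section{Introduction}

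The aim of clustering is to divide a set of points into groups of similar ones. In applications such as crowdsourced entity resolution, similarities are not given in advance. Each comparison has to be paid for, and the worker who makes it may be wrong. Mazumdar and Saha \cite{MS17} formalized this situation as follows.

\begin{definition}[Clustering with a faulty oracle]\label{def:problem}
The set $V=[n]$ has an unknown partition into clusters $V_1^*,\dots,V_k^*$, where $k$ is also unknown. The label of a pair of distinct points is $1$ if they share a cluster and $0$ otherwise. A query to the pair $u,v$ returns a possibly wrong label $\oracle(u,v)$, and repeating the query returns the same answer. The task is to recover the large clusters exactly, using few queries.
\end{definition}

In the \emph{fully-random} model each answer is wrong independently with probability $p<1/2$. In the \emph{semi-random} model of Del Pia, Ma and Tzamos \cite{DMT22}, each pair is corrupted with probability $p$, and an adversary chooses the answers on corrupted pairs. Write $\delta=1-2p$. The main theorem of \cite{DMT22} gives a polynomial-time algorithm for the semi-random model that, given $p$, recovers all clusters of size $\Omega(k^4\log n/\delta^6)$ with $O(nk\log n/\delta^2+k^9\log k\log^2n/\delta^{12})$ queries.

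This theorem has two limitations that go beyond the exponents. First, $p$ is an input. Mazumdar and Saha asked for a parameter-free algorithm, and \cite{DMT22} gave one for the fully-random model only, by estimating $p$. A semi-random adversary defeats such an estimate by answering truthfully while it is being made. Second, one bound $p$ must cover all pairs. If the workers cannot tell two of the clusters apart, the theorem says nothing about any of the others. We therefore work in the following model.

\begin{definition}[Semi-random model with unknown rates]\label{def:model}
In Definition~\ref{def:problem}, each pair $u,v$ has an unknown rate $p_{uv}\in[0,1/2]$ and is corrupted independently with probability $p_{uv}$. Uncorrupted pairs are answered correctly. Corrupted pairs are answered by an adversary who knows the partition, the whole set of corrupted pairs, the earlier queries and the coins of the algorithm. The \emph{margins} of a pair, of a cluster and of the instance are
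\[
\delta_{uv}=1-2p_{uv},\qquad \delta_i=\min\{\delta_{uv}\mid u\in V_i^*,\ v\in V\setminus\{u\}\},\qquad \delta=\min_{i\in[k]}\delta_i .
\]
\end{definition}

Taking $p_{uv}=p$ for all pairs covers the model of \cite{DMT22}. Margins may be zero, and we read $x/0$ as $\infty$.

\subsection{Prior work}

Table~\ref{tab} compares our results with the known polynomial-time algorithms for general $k$.

\begin{table}[H]\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Model}&\textbf{Cluster size}&\textbf{Queries}&\textbf{Needs $p$}&\textbf{Reference}\\
\hline
Fully-random&$\frac{k\log n}{\delta^4}$&$\frac{nk^2\log n}{\delta^4}$&yes&\cite{MS17}\\
&$\frac{k^4\log n}{\delta^2}$&$\frac{nk\log n}{\delta^2}+\frac{k^{10}\log^2n}{\delta^4}$&yes&\cite{PZ21}\\
&$\frac{k^4\log n}{\delta^2}$&$\frac{n(k+\log n)}{\delta^2}+\frac{k^{8}\log^3n}{\delta^4}$&yes&\cite{XH22}\\
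&$\frac{k^2\log n}{\delta^2}$&$\frac{nk\log n}{\delta^2}+\frac{k^{5}\log^2n}{\delta^4}$&yes&\cite{ZC24}\\
&$\frac nr\ge\frac{\sqrt{n\log n}}{\delta}$&$\frac{nr\log n}{\delta^2}+\frac{r^{4}\log^2n}{\delta^4}$&yes&\cite{ZC24}\\
&$\frac{k^4\log n}{\delta^6}$&$\frac{nk\log n}{\delta^2}+\frac{k^{9}\log k\log^2n}{\delta^{12}}$&no&\cite{DMT22}\\
\hline
Semi-random&$\frac{k^4\log n}{\delta^6}$&$\frac{nk\log n}{\delta^2}+\frac{k^{9}\log k\log^2n}{\delta^{12}}$&yes&\cite{DMT22}\\
\hline
Definition~\ref{def:model}&$\frac{k+\log n}{\delta^2}$&$\frac{n(k+\log n)}{\delta^2}+\frac{k^2(k+\log n)^2}{\delta^4}$&no&Theorem~\ref{th:main}\\
&$\frac nr\ge\frac{\sqrt{n\log n}}{\delta_i}$&$\frac{nr\log n}{\delta_i^2}+\frac{r^{4}\log^2n}{\delta_i^4}$&no&Theorem~\ref{th:any}\\
\hline
\end{tabular}
\caption{Polynomial-time algorithms, with constant factors omitted.}\label{tab}
\end{table}

For fully-random noise with a known $p$ bounded away from $0$, there are query lower bounds of $\Omega(nk/\delta^2)$ \cite{MS17} and $\Omega(n\log n/\delta^2)$ \cite{XH22}. Xia and Huang \cite{XH22} matched them up to an additive term by treating the assignment of a point as a bandit problem. Mukherjee, Peng and Zhang \cite{MPZ23} gave bounds that do not involve $k$, for a given target size $n/r=\Omega(\sqrt n\log^2n/\delta)$. Zurek and Chen \cite{ZC24} lowered this size to $\Omega(\sqrt{n\log n}/\delta)$. Their semidefinite program also tolerates a monotone adversary that does not act inside small clusters. All of these results assume a positive margin on every pair.

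\subsection{Our contributions}

\paragraph{A parameter-free algorithm for the semi-random model}
Our main algorithm, presented in Section~\ref{sec:efficient}, takes no input other than $V$.

\begin{theorem}\label{th:main}
There are an absolute constant $K_0$ and a deterministic polynomial-time algorithm \textsc{Stream}$(V)$ such that, under Definition~\ref{def:model}, the following hold with probability $1-O(n^{-10})$.
\begin{enumerate}
\item[(a)] Every set in the output is one of the clusters $V_i^*$.
\item[(b)] The output contains every cluster with
\[
|V_i^*|\ \ge\ K_0\min\left\{\frac{k+\log n}{\delta^2},\ \ \frac{\sqrt n}{\delta}+\frac{\log n}{\delta^2},\ \ \frac{\sqrt{n\log n}}{\delta_i}\right\}.
\]
\item[(c)] The number of queries is $O\left(\frac{n(k+\log n)}{\delta^2}+\frac{k^2(k+\log n)^2}{\delta^4}\right)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:main} strengthens both the main theorem of \cite{DMT22} and their parameter-free theorem, and it answers the question of \cite{MS17} under semi-random noise. When $n\ge k^2(k+\log n)/\delta^2$, the bound in (c) has the order of the lower bounds above. In that range, not knowing the noise costs only a constant factor.

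Part (a) needs no positive margin, and the limit $p_{uv}\le1/2$ cannot be raised. With rate $1/2+\epsilon$ between two clusters and rate $1/2-\epsilon$ inside them, an adversary who always lies makes their union look exactly like a single cluster with rate $1/2-\epsilon$.

\paragraph{A query bound for each cluster}
The third term in (b) depends only on the cluster's own margin, but the query bound in (c) uses $\delta$. Our second algorithm, presented in Section~\ref{sec:anytime}, makes the query bound local as well.

\begin{theorem}\label{th:any}
There are an absolute constant $K_0$ and a randomized polynomial-time algorithm \textsc{Anytime}$(V)$, which announces sets as it runs, such that the following holds under Definition~\ref{def:model} with probability $1-O(n^{-10})$. Every announced set is a cluster. Every cluster with $|V_i^*|\ge K_0\sqrt{n\log n}/\delta_i$ is announced within the first
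\[
O\left(\frac{nr_i\log n}{\delta_i^2}+\frac{r_i^4\log^2n}{\delta_i^4}\right)\text{ queries},\qquad\text{where } r_i=\frac{n}{|V_i^*|}.
\]
\end{theorem}

This is the bound that \cite{MPZ23,ZC24} obtain for fully-random noise of a known rate and a given target size. Here it holds for each cluster at its own size and margin, even if the answers on all other pairs are coin flips. For constant margins, a size bound that does not involve $k$ cannot be $o(\sqrt n)$ unless planted cliques of that size can be found efficiently. Indeed, a clique planted in $G(n,p)$ is a semi-random instance whose other clusters are singletons (compare \cite{MPZ23}).

We do not know whether the $k$-dependent bounds of Theorem~\ref{th:main} hold with $\delta_i$ in place of $\delta$. We also do not claim that the additive query terms are optimal.

\subsection{Technical overview}

Algorithms for this problem usually find the points of one cluster within a sample and then compare all other points with them. If $\delta$ is unknown, it is natural to try guesses $\gamma=1/2,1/4,\dots$ in turn. The difficulty is to recognize a wrong result. An optimistic guess may produce a set that is well connected inside and well separated outside, yet misses some points of a cluster and includes some foreign ones. The adversary can then use the foreign points to bias later comparisons.

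\paragraph{Our approach}
The inefficient algorithm of \cite{DMT22} looks for the largest set with no negative cut, where answers count as $\pm1$. We relax this condition to a semidefinite program and anchor it at a set that lies mostly in one cluster $C$. We then solve it twice, with all weights shifted by $-\gamma$ and by $+\gamma$. Whatever the true margins are, the downward shift makes $C$ the only possible solution of size at least $|C|$, and the upward shift makes $C$ feasible. So if a set $B$ is feasible for the first program and nothing larger is feasible for the second, then $B=C$. Both tests succeed on $C$ when its own margin is at least $2\gamma$.

It remains to find an anchor in $C$. The downward program always leads to a set that lies mostly in some cluster. That cluster may have no margin, in which case it cannot be certified and removed. Simply discarding such sets could use up all of $C$, a few percent of a set at a time. We therefore first trim each set with the upward program. A trimmed set that is not an anchor for $C$ contains only $O(\log n/\gamma^2)$ points of $C$, so $C$ survives until it is found.

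\subsection{Further related work}

Qian and Saligrama \cite{QS14} encoded the connectivity of a subgraph by a matrix inequality on the Laplacian of a Hadamard product. Our constraint (P3) is a signed version of theirs. The trace normalization is that of the Lov\'asz theta function, which Feige and Krauthgamer \cite{FK00} used to find and certify semi-random planted cliques. Bounding one component of the noise entrywise and the other in spectral norm is standard in the analysis of convex clustering programs; see \cite{CSX14}. Mathieu and Schudy \cite{MS10} studied semi-random correlation clustering, and Ailon, Chen and Xu \cite{ACX13} studied recovery in the presence of small clusters.

Guarantees that depend only on the pairs touching one planted set go back to Feige and Kilian \cite{FK01}; see \cite{BKS23,BBKS24} for cliques of size near $\sqrt n$. There the rest of the graph is arbitrary, which is more general than our assumption, and the output is a list that may contain false sets.

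Keeping a pool of unassigned points is an idea of \cite{MS17}. Our assignment step is a parameter-free substitute for the bandit step of \cite{XH22}, and it uses the follow-the-leader rule from sequential search \cite{PR66}.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $n\ge2$ and $\ell=\lceil\log_2n\rceil$. For a symmetric matrix $M$, we write $M_S$ for its principal submatrix on $S$, $\|M\|$ for its spectral norm, and $M(A,B)=\sum_{u\in A,v\in B}M_{uv}$. The all-ones matrix is $J$, and $\circ$ is the entrywise product. The \emph{Laplacian} $L(M)$ is defined by
\[
x^\top L(M)x=\sum_{u<v}M_{uv}(x_u-x_v)^2 .
\]
It is monotone in the entries of $M$, and $\one_A^\top L(M)\one_A$ is the weight of the cut defined by $A$.

Let $W_{uv}=2\oracle(u,v)-1$. Let $\xi_{uv}=-1$ if the pair is corrupted and $\xi_{uv}=1$ otherwise. The variables $\zeta_{uv}=\xi_{uv}-\delta_{uv}$, $u<v$, are independent with mean zero. Set $W_{uu}=\zeta_{uu}=0$. All that we use about the adversary is that, for $u\ne v$,
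\begin{equation}\label{eq:dom}
\begin{aligned}
W_{uv}&\ge\xi_{uv}=\delta_{uv}+\zeta_{uv}&&\text{if $u,v$ share a cluster},\\
W_{uv}&\le-\xi_{uv}=-\delta_{uv}-\zeta_{uv}&&\text{otherwise}.
\end{aligned}
\end{equation}

Number the clusters in increasing order of their smallest elements.

\begin{definition}
The \emph{parts} of $T\subseteq V$ are the nonempty sets $T\cap V_i^*$. A \emph{prefix} is a nonempty set of the form $V_i^*\cap[v]$. A set is \emph{initial} if, for some $j$, it is the union of one prefix of each of $V_1^*,\dots,V_j^*$. A pair $(T,m)$ with $m\le n$ is \emph{admissible} if all parts of $T$ are prefixes and $T$ lies in an initial set of size at most $m$.
\end{definition}

The next lemma concerns only the set of corrupted pairs, so it holds however the adversary steers the algorithm.

\begin{lemma}\label{lm:event}
There is an absolute integer constant $c\ge1$ such that the following event $\Ev$ has probability $1-O(n^{-10})$.
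\begin{enumerate}
\item[(E1)] $|\zeta(v,B)|\le c\sqrt{|B|\ell}$ for every prefix $B$ and every $v\in V$.
\item[(E2)] $\|\zeta_S\|\le c\sqrt{|S|\ell}$ for every nonempty $S\subseteq V$.
\item[(E3)] $\|\zeta_U\|\le c\sqrt{|U|+\ell}$ for every initial set $U$.
\end{enumerate}
\end{lemma}

We compare a new point with known prefixes as follows.

\begin{algorithm}[H]
\caption{\textsc{Race}$(v,\C)$ (Look for the cluster of $v$ among the sets in $\C$)}
\begin{algorithmic}
\State Make every $B\in\C$ active, with counter $j_B=0$ and score $z_B=0$
\While{some set is active}
\State Let $B$ be an active set of highest score, and set $j_B\gets j_B+1$
\State Query $v$ with the $j_B$-th smallest point $u$ of $B$, and set $z_B\gets z_B+W_{uv}$
\If{$z_B>c\sqrt{j_B\ell}$} \Return ``$v$ matches $B$''
\ElsIf{$z_B<-c\sqrt{j_B\ell}$} deactivate $B$ as \emph{rejected}
\ElsIf{$j_B=|B|$} deactivate $B$ as \emph{undecided}
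\EndIf
\EndWhile
\State \Return ``no match'' and the list of undecided sets
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:race}
Assume $\Ev$, and let $\C$ consist of prefixes of distinct clusters, none containing $v$. Then \textsc{Race}$(v,\C)$ never matches a set outside the cluster of $v$ and never rejects a set inside it. A set $B\subseteq V_i^*$ receives at most $4c^2\ell/\delta_i^2+1$ queries, and it can be undecided only if $|B|\le4c^2\ell/\delta_i^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Certifying a cluster}\label{sec:cert}

In this section $(T,m)$ is admissible and all pairs in $T$ have been queried. Let $K=10^4c^2$. A \emph{scale} is a pair $(\gamma,t)$, with $\gamma\in\{1/2,1/4,\dots\}$ and $t$ an integer, such that
\[
K\left(\frac{\sqrt m}{\gamma}+\frac{\ell}{\gamma^2}\right)\le t\le|T| .
\]
For every scale, $n\ge t\ge10^4$ and $\gamma\ge1/n$. Moreover, on $\Ev$,
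\begin{equation}\label{eq:scale}
\|\zeta_T\|\le c\sqrt{m+\ell}\le\frac{\gamma t}{10^4},\qquad c\sqrt{t\ell}\le\frac{\gamma t}{100}.
\end{equation}
A part $T\cap V_i^*$ is \emph{good} at this scale if $\delta_i\ge2\gamma$.

For a shift $\beta\in\{-\gamma,\gamma\}$, an anchor $S\subseteq T$ and numbers $a,s\in[0,n+1]$, the program $P(T,\beta,S,a,s)$ asks for a symmetric matrix $X\in\mathbb R^{T\times T}$ with
\begin{align}
&X\succeq0,\quad \tr X=1,\quad 0\le X_{uv}\le X_{uu}&&\forall u,v\in T,\tag{P0}\\
&X(u,S)\ge aX_{uu}&&\forall u\in T,\tag{P1}\\
&X(u,T)\ge sX_{uu}&&\forall u\in T,\tag{P2}\\
&L\big((W+\beta J)_T\circ X\big)\succeq0.\tag{P3}
\end{align}
Call a nonempty set $B$ \emph{$\beta$-cohesive} if $L((W+\beta J)_B)\succeq0$. If $B\subseteq T$ is $\beta$-cohesive, $|B\cap S|\ge a$ and $|B|\ge s$, then $X^B=\one_B\one_B^\top/|B|$ solves $P(T,\beta,S,a,s)$.

We do not assume that semidefinite programs can be solved exactly. Let $\eta=n^{-10}$. A \emph{near-solution} satisfies (P0), satisfies (P1) and (P2) with $\eta$ subtracted from the right-hand side, and satisfies (P3) with right-hand side $-\eta I$. Appendix~\ref{app:solve} gives a deterministic polynomial-time procedure \textsc{Solve} that returns either a near-solution or ``infeasible''. It returns the latter only if the program has no solution.

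\begin{algorithm}[H]
\caption{\textsc{Certify}$(T,B,\gamma,t)$ (Test whether $B\subseteq T$ is exactly a part of $T$)}
\begin{algorithmic}
\If{$|B|<0.8t$ or $B$ is not $(-\gamma)$-cohesive} \Return ``No''
\EndIf
\If{\textsc{Solve} returns ``infeasible'' on $P(T,\gamma,B,0.8|B|,|B|+1)$} \Return ``Yes''
\EndIf
\State \Return ``No''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cert}
Assume $\Ev$, let $(T,m)$ be admissible and let $(\gamma,t)$ be a scale. Every set on which \textsc{Certify} returns ``Yes'' is a part of $T$. It returns ``Yes'' on every good part of size at least $0.8t$.
\end{theorem}

The proof rests on three lemmas, all stated under the hypotheses of Theorem~\ref{th:cert}. The first provides solutions.

\begin{lemma}\label{lm:coh}
(a) Every part of size at least $t/2$ is $\gamma$-cohesive. If it is good, it is also $(-\gamma)$-cohesive.

(b) Every subset $M$ of a part with $0.95t\le|M|\le t$ contains a $\gamma$-cohesive set of size at least $0.9t$.
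\end{lemma}

The second says that the downward shift leaves little mass between different parts.

\begin{lemma}\label{lm:pure}
Every near-solution $X$ of $P(T,-\gamma,S,a,s)$ satisfies $\sum_CX(C,T\setminus C)\le t/1000$, where $C$ ranges over the parts of $T$.
\end{lemma}

The third is the key step. It turns an approximate anchor into an exact answer, and it uses margins only on the pairs leaving one part.

\begin{lemma}\label{lm:rigid}
Let $C$ be a part, and let $S\subseteq T$ satisfy $|S|\ge0.8t$ and $|S\cap C|\ge0.8|S|$. Suppose that $\beta=-\gamma$, or that $\beta=\gamma$ and $C$ is good. If $X$ is a near-solution of $P(T,\beta,S,0.8|S|,s)$ for an integer $s\ge|C|$, then
\[
s=|C|\qquad\text{and}\qquad C=\{u\in T\mid X_{uu}\ge1/(2s)\}.
\]
\end{lemma}

To see how they combine, suppose that $B$ is accepted. By Lemma~\ref{lm:pure}, it lies mostly in one part $C$. By Lemma~\ref{lm:coh} and the infeasibility of the upward program, $|C|\le|B|$. Lemma~\ref{lm:rigid} then forces $B=C$. Full proofs are in Appendix~\ref{app:cert}.

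\section{An efficient parameter-free algorithm}\label{sec:efficient}

The algorithm of Theorem~\ref{th:main} reads the points in order. It keeps a family $\C$ of identified parts, a pool $T$ of the other points read so far, and the set $U$ of points that have ever been in the pool.

\begin{algorithm}[H]
\caption{\textsc{Stream}$(V)$ (Recover all large clusters without parameters)}
\begin{algorithmic}
\State $\C\gets\emptyset$, $T\gets\emptyset$, $U\gets\emptyset$
\For{$v=1,\dots,n$}
\If{\textsc{Race}$(v,\C)$ matches a set $B$} add $v$ to $B$
\Else
\State Remove the undecided sets from $\C$, and add their points and $v$ to $T$
\State $U\gets U\cup T$
\While{\textsc{Extract}$(T,|U|)\ne\emptyset$}
\State Take the first set $B$ it returns, and set $T\gets T\setminus B$, $\C\gets\C\cup\{B\}$
\EndWhile
\EndIf
\EndFor
\State \Return $\C$
\end{algorithmic}
\end{algorithm}

A set may leave $\C$ and return to the pool. This is needed because the adversary can answer truthfully until a small prefix has been certified, and lie afterwards. All answers are stored, so no pair is queried twice.

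\subsection{Extracting parts from the pool}

The procedure \textsc{Extract} obtains anchors by systematic sampling \cite{Mad49}. Let $R\subseteq T$, and let $X$ be a near-solution of $P(T,-\gamma,R,t,0)$. Fix $u$ with $X_{uu}\ge1/(2n)$. Starting at $0$, lay out consecutive half-open intervals of lengths $w_v=X_{uv}/X_{uu}$, one for each $v\in R$. Each length is at most $1$, and their sum is at least $t-2n\eta>t-1/2$. For $\theta\in[0,1/2)$, the numbers $\theta,\theta+1,\dots,\theta+t-1$ therefore fall in $t$ different intervals. These define a set $S_{u,\theta}\subseteq R$ of size $t$. Let $\mathcal L(X)$ be the list of all these sets, over all such $u$ and $\theta$. It has at most $n(n+1)$ members and is computable in polynomial time.

\begin{algorithm}[H]
\caption{\textsc{Extract}$(T,m)$ (Find certified parts of $T$)}
\begin{algorithmic}[1]
\State Query all pairs in $T$, and set $\mathcal F\gets\emptyset$
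\For{every scale $(\gamma,t)$}
\State $R\gets T$
\While{\textsc{Solve} returns a near-solution $X$ of $P(T,-\gamma,R,t,0)$}\label{ln:find}
\For{$S\in\mathcal L(X)$ and $s=1,\dots,|T|$}
\If{\textsc{Solve} returns a near-solution $X'$ of $P(T,-\gamma,S,0.8t,s)$}\label{ln:decode}
\State $B\gets\{u\in T\mid X'_{uu}\ge1/(2s)\}$
\State Add $B$ to $\mathcal F$ if \textsc{Certify}$(T,B,\gamma,t)$ returns ``Yes''
\EndIf
\EndFor
\State Find $S\in\mathcal L(X)$ for which \textsc{Solve} returns a near-solution $Y$ of $P(S,\gamma,S,0.9t,0)$\label{ln:trim}
\State If there is none, go to the next scale
\State $R\gets R\setminus\{u\in S\mid Y_{uu}\ge1/(2t)\}$\label{ln:drop}
\EndWhile
\EndFor
\State \Return $\mathcal F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:extract}
\textsc{Extract} runs in polynomial time. Assume $\Ev$, let $(T,m)$ be admissible and let $K_1=24K$.
\begin{enumerate}
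\item[(a)] Every set in the output of \textsc{Extract}$(T,m)$ is a part of $T$.
\item[(b)] The output contains every part $T\cap V_i^*$ of size at least $K_1\sqrt{m\ell}/\delta_i$.
\item[(c)] If some part has size at least $K_1(\sqrt m/\delta+\ell/\delta^2)$, the output is nonempty.
\end{enumerate}
\end{theorem}

For (b), the while loop makes $O(m/t)$ passes at each scale. A pass that does not find a given good part discards $O(\ell/\gamma^2)$ of its points. The total loss is at most $t$ once $t$ is a large multiple of $\sqrt{m\ell}/\gamma$. The full proof is in Appendix~\ref{app:extract}.

\subsection{Sketch of the proof of Theorem~\ref{th:main}}

By Lemma~\ref{lm:race} and Theorem~\ref{th:extract}(a), the members of $\C$ are always parts of the set of points read so far. By Theorem~\ref{th:extract}(c), no cluster ever has more than $s^*=O((k+\log n)/\delta^2)$ points in the pool. Hence $|U|\le ks^*$, and the pool and the unmatched points cost $O((ks^*)^2)$ queries. For a matched point, a wrong set is queried only while its score is at least that of the correct set. This takes $O(1/\delta^2)$ queries per wrong set on average, although the algorithm does not know $\delta$. The details are in Appendix~\ref{app:main}.

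\section{An algorithm with a query bound for each cluster}\label{sec:anytime}

When $\delta=0$, the pool of \textsc{Stream} may contain most of $V$. To find the easy clusters early, we use random samples of doubling size. A round with sample size $m$ has a budget of $m^2$ comparisons, which it divides among the certified parts in proportion to their sizes. Theorem~\ref{th:any} is proved in Appendix~\ref{app:any}.

\begin{algorithm}[H]
\caption{\textsc{Anytime}$(V)$ (Announce clusters as they are certified)}
\begin{algorithmic}
\State Relabel the points by a uniformly random permutation
\For{$m=1,2,4,\dots,2^{\ell-1},n$}
\For{$B\in\textsc{Extract}([m],m)$ with $|B|m\ge n$}
\State Let $B'$ consist of the $\lfloor|B|m/n\rfloor$ smallest points of $B$
\State Run \textsc{Race}$(v,\{B'\})$ for every $v>m$
\If{$B'$ is undecided in none of these runs}
\State Announce $B\cup\{v>m\mid v\text{ matches }B'\}$, unless it was announced before
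\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\appendix

\section{Missing proofs in Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lm:event}}

There are $n$ prefixes, and $\ell\ge\ln n$. By Hoeffding's inequality, (E1) fails with probability at most $2n^2e^{-c^2\ell/2}$.

By \cite[Corollary 4.4.8]{Ver18}, there is an absolute constant $c_0$ with the following property. If a symmetric $j\times j$ matrix has independent mean-zero entries in $[-2,2]$ on and above the diagonal, then for every $x>0$ its norm exceeds $c_0(\sqrt j+x)$ with probability at most $4e^{-x^2}$.

For (E2), take $x^2=20j\ell$ for each of the at most $n^j$ sets of size $j$. The total failure probability is at most $\sum_{j\ge1}4n^{-19j}$.

An initial set of size $j$ is determined by the sizes of its parts, which form a composition of $j$. So there are at most $2^j$ such sets. For (E3), take $x^2=j+20\ell$. The total failure probability is at most $4n^{-20}\sum_{j\ge1}(2/e)^j$. The lemma follows for a large enough $c$. \hfill$\square$

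\subsection{Proof of Lemma~\ref{lm:race}}

The first $j$ points of $B\subseteq V_i^*$ form a prefix, and each of their pairs with $v$ has margin at least $\delta_i\ge0$. By \eqref{eq:dom} and (E1), the score after $j$ queries satisfies
\[
z_B\ge\delta_ij-c\sqrt{j\ell}\quad\text{if }v\in V_i^*,\qquad z_B\le-\delta_ij+c\sqrt{j\ell}\quad\text{if }v\notin V_i^*.
\]
Thus the wrong boundary is never crossed. If $j>4c^2\ell/\delta_i^2$, then $\delta_ij>2c\sqrt{j\ell}$, and the score is beyond the correct boundary. \hfill$\square$

\section{Missing proofs in Section~\ref{sec:cert}}\label{app:cert}

We use the following consequence of the Cauchy--Schwarz inequality. For $A,B\subseteq S$ and any vectors $y_u,x_v$,
\begin{equation}\label{eq:bil}
\Big|\sum_{u\in A,v\in B}\zeta_{uv}\langle y_u,x_v\rangle\Big|\le\|\zeta_S\|\Big(\sum_{u\in A}\|y_u\|^2\Big)^{1/2}\Big(\sum_{v\in B}\|x_v\|^2\Big)^{1/2}.
\end{equation}

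\subsection{The procedure \textsc{Solve}}\label{app:solve}

Suppose that the feasible region of a rational semidefinite program contains a given ball, within the affine space of its equality constraints, and lies in a given concentric ball. Then an exactly feasible rational point with additive error $\eta$ can be found deterministically, in time polynomial in the size of these data and in $\log(1/\eta)$ \cite{GLS88}, \cite[Theorem 1.1]{dKV16}.

Introduce a variable $\tau\in[0,4n]$. Subtract $\tau$ from the right-hand sides of (P1) and (P2), subtract $\tau I$ from that of (P3), and minimize $\tau$. The feasible region has diameter $O(n)$. Within the hyperplane $\tr X=1$, it contains a ball of radius $1/\poly(n)$ around $X=(I+J)/(2|T|)$, $\tau=3n$. \textsc{Solve} computes a feasible $(X,\tau)$ with additive error $\eta$. If $\tau\le\eta$, it returns the near-solution $X$. Otherwise the minimum is positive, and it correctly returns ``infeasible''.

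\subsection{Proof of Lemma~\ref{lm:coh}}

Let $B$ be a subset of a part, with $\delta_{uv}+\beta\ge\gamma$ for all pairs in $B$. This always holds for $\beta=\gamma$, and it holds for $\beta=-\gamma$ if the part is good. By \eqref{eq:dom},
\[
L((W+\beta J)_B)\succeq\gamma(|B|I-J)+L(\zeta_B).
\]
The right-hand side annihilates $\one_B$, and $L(\zeta_B)=\operatorname{diag}(\zeta(u,B))_{u\in B}-\zeta_B$. Considering vectors orthogonal to $\one_B$, we see that $B$ is $\beta$-cohesive whenever
\begin{equation}\label{eq:coh}
\gamma|B|+\min_{u\in B}\zeta(u,B)-\|\zeta_B\|\ge0 .
\end{equation}

(a) A part $B$ is a prefix. By (E1) and (E2), the left-hand side of \eqref{eq:coh} is at least $\gamma|B|-2c\sqrt{|B|\ell}$. This is nonnegative, because $|B|\ge t/2\ge4c^2\ell/\gamma^2$.

(b) Start with $B=M$, and delete one point at a time as long as some $u\in B$ has $\zeta(u,B)<-\gamma t/2$. Let $D$ be the set of deleted points. The values $\zeta(u,B)$ at the times of deletion add up to
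\[
\zeta(D,M\setminus D)+\tfrac12\zeta(D,D)=\one_D^\top\zeta_M(\one_M-\tfrac12\one_D).
\]
By (E2) and \eqref{eq:scale}, $\|\zeta_M\|\le\gamma t/100$. Hence $|D|\gamma t/2\le(\gamma t/100)\sqrt{|D|t}$, and so $|D|\le t/2500$. The final set $B$ has size at least $0.9t$. For it, the left-hand side of \eqref{eq:coh} is at least $(0.9-0.5-0.01)\gamma t>0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lm:pure}}

Let $q=\sum_CX(C,T\setminus C)$. Obtain $X^\circ$ from $X$ by setting the entries between different parts to zero. Both $X$ and $X^\circ$ are positive semidefinite with trace $1$. Test (P3) on $\one_C$ for each part $C$ and add the results. Since $X$ is entrywise nonnegative and $\delta_{uv}\ge0$, \eqref{eq:dom} gives
\[
-n\eta\le\sum_C\ \sum_{u\in C,\,v\in T\setminus C}(W_{uv}-\gamma)X_{uv}\le-\gamma q-\langle\zeta_T,X-X^\circ\rangle\le-\gamma q+2\|\zeta_T\|.
\]
By \eqref{eq:scale}, $q\le2t/10^4+n^2\eta\le t/1000$. \hfill$\square$

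\subsection{Proof of Lemma~\ref{lm:rigid}}

Note that $|C|\ge0.64t$. Write $X_{uv}=\langle x_u,x_v\rangle$, $O=T\setminus C$ and $\bar x=\frac1{|C|}\sum_{u\in C}x_u$. Define
\[
q=X(C,O),\qquad b=\sum_{v\in O}X_{vv},\qquad \rho=\sum_{u\in C}\|x_u-\bar x\|^2=1-b-\frac{X(C,C)}{|C|}.
\]
We first bound $b$ and $\rho$ in terms of $q$, and then show that $q$ is negligible.

For $v\in O$, (P0) and (P1) give
\[
X(v,C)\ge X(v,S)-|S\setminus C|X_{vv}\ge0.6|S|X_{vv}-\eta\ge0.48tX_{vv}-\eta .
\]
Summing over $O$, we get
\begin{equation}\label{eq:b}
b\le3(q+n\eta)/t.
\end{equation}
Summing (P2) over $C$ gives $X(C,C)+q\ge s(1-b)-n\eta$, that is,
\begin{equation}\label{eq:rho}
(s-|C|)(1-b)+|C|\rho\le q+n\eta .
\end{equation}
Since $s\ge|C|$, this implies $\rho\le3(q+n\eta)/t$.

Under either hypothesis on $\beta$, \eqref{eq:dom} gives $W_{uv}+\beta\le-\gamma-\zeta_{uv}$ for all $u\in C$ and $v\in O$. Testing (P3) on $\one_C$, and writing $x_u=\bar x+(x_u-\bar x)$, we obtain
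\[
\gamma q\le n\eta+\Big|\sum_{v\in O}\zeta(v,C)\langle\bar x,x_v\rangle\Big|+\Big|\sum_{u\in C,v\in O}\zeta_{uv}\langle x_u-\bar x,x_v\rangle\Big| .
\]
The numbers $\langle\bar x,x_v\rangle=X(v,C)/|C|$ are nonnegative and add up to $q/|C|$. As $C$ is a prefix, (E1) bounds the first absolute value by $cq\sqrt{\ell/|C|}\le\gamma q/4$. By \eqref{eq:bil} and \eqref{eq:scale}, the second is at most
\[
\|\zeta_T\|\sqrt{\rho b}\le\frac{\gamma t}{10^4}\cdot\frac{3(q+n\eta)}{t}\le\frac{\gamma(q+n\eta)}4 .
\]
Therefore $\gamma q/2\le2n\eta$. Using $\gamma\ge1/n$, we get $q+n\eta\le5n^2\eta\le n^{-7}$.

By \eqref{eq:b} and \eqref{eq:rho}, each of $b$, $\rho$ and $(s-|C|)(1-b)$ is now at most $n^{-7}$. Since $s$ is an integer, $s=|C|$. For $v\in O$ we have $X_{vv}\le b<1/(2s)$. Finally, $s\|\bar x\|^2=1-b-\rho\ge0.99$, so every $u\in C$ has
\[
\|x_u\|\ge\|\bar x\|-\sqrt\rho\ge\sqrt{0.99/s}-n^{-7/2}>\sqrt{1/(2s)}. \tag*{$\square$}
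\]

\subsection{Proof of Theorem~\ref{th:cert}}

Suppose that \textsc{Certify} returns ``Yes'' on $B$. Then $|B|\ge0.8t$, and $X^B$ solves $P(T,-\gamma,B,0.8|B|,|B|)$. By Lemma~\ref{lm:pure},
\[
\frac t{1000}\ge\sum_C\frac{|B\cap C|\,|B\setminus C|}{|B|}\ge\min_C|B\setminus C| .
\]
So some part $C$ has $|B\cap C|\ge0.8|B|\ge t/2$. By Lemma~\ref{lm:coh}(a), $C$ is $\gamma$-cohesive. If $|C|>|B|$, then $X^C$ would solve $P(T,\gamma,B,0.8|B|,|B|+1)$, which \textsc{Solve} declared infeasible. Hence $|C|\le|B|$. Lemma~\ref{lm:rigid}, applied to $X^B$ with $\beta=-\gamma$, $S=B$ and $s=|B|$, gives $C=B$.

Conversely, let $C$ be a good part with $|C|\ge0.8t$. It is $(-\gamma)$-cohesive by Lemma~\ref{lm:coh}(a). By Lemma~\ref{lm:rigid} with $\beta=\gamma$ and $S=C$, the program $P(T,\gamma,C,0.8|C|,|C|+1)$ has no near-solution. So \textsc{Solve} returns ``infeasible'', and \textsc{Certify} returns ``Yes''. \hfill$\square$

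\section{Missing proofs in Section~\ref{sec:efficient}}

\subsection{Proof of Theorem~\ref{th:extract}}\label{app:extract}

We first prove three claims about one pass of the while loop at a scale $(\gamma,t)$.

\begin{claim}\label{cl:list}
Some $S\in\mathcal L(X)$ has at least $0.95t$ points in one part. Consequently, line~\ref{ln:trim} finds a set.
\end{claim}

\begin{proof}
The points $u$ with $X_{uu}\ge1/(2n)$ carry at least half of the trace. By Lemma~\ref{lm:pure}, one of them satisfies $X(u,T\setminus C)\le(t/500)X_{uu}$, where $C$ is the part containing $u$. If $\theta$ is uniform in $[0,1/2)$, each $v\in R$ lies in $S_{u,\theta}$ with probability at most $2w_v$. So the expected size of $S_{u,\theta}\setminus C$ is at most $t/250$, and some $S=S_{u,\theta}$ has $|S\cap C|\ge0.95t$. By Lemma~\ref{lm:coh}(b), $S$ contains a $\gamma$-cohesive set $B$ of size at least $0.9t$. Then $X^B$ solves $P(S,\gamma,S,0.9t,0)$.
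\end{proof}

\begin{claim}\label{cl:decode}
If $C$ is a good part and some $S\in\mathcal L(X)$ has $|S\cap C|\ge0.8t$, then $C$ is added to $\mathcal F$.
\end{claim}

\begin{proof}
By Lemma~\ref{lm:coh}(a), $X^C$ solves the program in line~\ref{ln:decode} for $s=|C|$. So \textsc{Solve} returns a near-solution, and Lemma~\ref{lm:rigid} gives $B=C$. By Theorem~\ref{th:cert}, \textsc{Certify} returns ``Yes''.
\end{proof}

\begin{claim}\label{cl:trim}
The set $S'$ removed in line~\ref{ln:drop} has size at least $0.4t$. If $C$ is a good part and the set $S$ chosen in line~\ref{ln:trim} has $|S\cap C|<0.8t$, then $|S'\cap C|\le800c^2\ell/\gamma^2$.
\end{claim}

\begin{proof}
By (P0) and (P1), $0.9tY_{uu}-\eta\le Y(u,S)\le\sum_{v\in S}Y_{vv}=1$. So $Y_{uu}\le1/(0.8t)$ for all $u\in S$. The points of $S'$ carry at least half of the trace, and hence $|S'|\ge0.4t$.

Let $D=S\cap C$ and $b=\sum_{u\in D}Y_{uu}$, so that $|S'\cap C|\le2tb$. We may assume that $S'\cap C\neq\emptyset$, and then $tb\ge1/2$. For $u\in D$, (P0) and (P1) give
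\[
Y(u,S\setminus D)\ge(0.9t-|D|)Y_{uu}-\eta\ge0.1tY_{uu}-\eta .
\]
Thus $Y(D,S\setminus D)\ge0.1tb-n\eta$. Since $C$ is good, $W_{uv}+\gamma\le-\gamma-\zeta_{uv}$ for $u\in D$ and $v\in S\setminus D$. Testing (P3) on $\one_D$, and using \eqref{eq:bil} and (E2), we get
\[
\gamma Y(D,S\setminus D)\le\|\zeta_S\|\sqrt b+n\eta\le c\sqrt{tb\ell}+n\eta .
\]
Together these give $0.1\gamma tb\le c\sqrt{tb\ell}+2n\eta\le2c\sqrt{tb\ell}$. So $tb\le400c^2\ell/\gamma^2$.
\end{proof}

The bound $|S'|\ge0.4t$ does not use $\Ev$. Hence there are always at most $2.5|T|/t$ passes at each scale. There are at most $n\ell$ scales, so the running time is polynomial. Part (a) follows from Theorem~\ref{th:cert}.

For (b), let $C=T\cap V_i^*$ with $|C|\ge K_1\sqrt{m\ell}/\delta_i$. Let $\gamma$ be the power of $1/2$ in $(\delta_i/4,\delta_i/2]$, and let $t=\lfloor|C|/2\rfloor$. Then
\[
m\ge t\ge|C|/3\ge2K\sqrt{m\ell}/\gamma .
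\]
In particular $\sqrt m\ge\sqrt\ell/\gamma$, so both $\sqrt m/\gamma$ and $\ell/\gamma^2$ are at most $\sqrt{m\ell}/\gamma$. Thus $(\gamma,t)$ is a scale, and $C$ is good at it.

Suppose that $C$ is not added to $\mathcal F$ at this scale. By Claim~\ref{cl:decode}, every listed set has fewer than $0.8t$ points in $C$. By Claim~\ref{cl:trim}, the number of points of $C$ removed from $R$ over all passes is at most
\[
\frac{2.5m}{t}\cdot\frac{800c^2\ell}{\gamma^2}\le t .
\]
So $|C\cap R|\ge t$ throughout. By Lemma~\ref{lm:coh}(a), $X^C$ then always solves the program in line~\ref{ln:find}. By Claim~\ref{cl:list}, line~\ref{ln:trim} always finds a set. The loop therefore never ends, which contradicts the bound on the number of passes.

For (c), let $\gamma$ be the power of $1/2$ in $(\delta/4,\delta/2]$, and let $t$ be the size of the largest part $C$. Since $K_1\ge16K$, the pair $(\gamma,t)$ is a scale, and all parts are good at it. In the first pass $R=T$, and $X^C$ solves the program in line~\ref{ln:find}. By Claims~\ref{cl:list} and~\ref{cl:decode}, some part is added to $\mathcal F$. \hfill$\square$

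\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\textsc{Stream} calls \textsc{Extract} $O(n^2)$ times, so it runs in polynomial time. With ties broken by a fixed rule, it is deterministic. Assume $\Ev$.

\paragraph{Correctness}
We show by induction that the following hold after point $v$ is processed.
\begin{enumerate}
\item[(I1)] The members of $\C$ are parts of $[v]$, and $T$ is the union of the other parts of $[v]$.
\item[(I2)] $U$ contains $T$ and is the union of one prefix of each cluster that meets $[v]$.
\end{enumerate}
By the numbering of the clusters, these imply that $U$ is initial and that $(T,|U|)$ is admissible.

If $v$ matches $B$, then $v$ belongs to the cluster of $B$ by Lemma~\ref{lm:race}, and both properties persist. Suppose that $v$ has no match. If $\C$ contains a prefix of the cluster of $v$, that prefix was not rejected, so it was undecided and is moved to $T$. Hence (I1) and (I2) hold once $T$ and $U$ are updated. By Theorem~\ref{th:extract}(a), the while loop preserves them. At $v=n$, (I1) gives part (a).

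\paragraph{Recovered clusters}
The sets $T$ and $U$ do not change after the last call to \textsc{Extract}, which returned nothing. Since $|U|\le n$, parts (b) and (c) of Theorem~\ref{th:extract} show that every cluster $V_i^*$ left in $T$ satisfies
\[
|V_i^*|<K_1\min\left\{\frac{\sqrt{n\ell}}{\delta_i},\ \frac{\sqrt n}{\delta}+\frac{\ell}{\delta^2}\right\}.
\]
The remaining assertions are vacuous when $\delta=0$. So let $\delta>0$, and set
\[
j_0=\frac{4c^2\ell}{\delta^2},\qquad s^*=\left\lceil\frac{K_1^2k+2K_1\ell}{\delta^2}\right\rceil\ge j_0+1 .
\]
We claim that after each point is processed, the parts of $T$ have size less than $s^*$ and the parts of $U$ have size at most $s^*$. Only unmatched points change these sets. Undecided sets have size at most $j_0$ by Lemma~\ref{lm:race}, so after the update all parts of $T$ have size at most $s^*$. Prefixes of a cluster are nested, so the same holds for $U$. Therefore $|U|\le ks^*$, and
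\[
K_1\left(\frac{\sqrt{|U|}}{\delta}+\frac{\ell}{\delta^2}\right)\le\frac{s^*}2+\frac{K_1^2k}{2\delta^2}+\frac{K_1\ell}{\delta^2}\le s^*.
\]
By Theorem~\ref{th:extract}(c), the while loop cannot stop while $T$ has a part of size $s^*$. This proves the claim. In particular every cluster of size at least $s^*$ ends in $\C$, which completes part (b).

\paragraph{Query complexity}
\textsc{Extract} queries only pairs inside the final set $U$, and there are at most $(ks^*)^2$ of them. Every unmatched point lies in $U$, and by Lemma~\ref{lm:race} its race uses at most $k(j_0+1)\le ks^*$ queries. These races contribute at most another $(ks^*)^2$. A matched point spends at most $j_0+1$ queries on the set it matches, for a total of $O(n\ell/\delta^2)$.

It remains to count the queries between matched points and wrong sets. We bound them by random variables that depend only on $\xi$. For $0\le j\le|V_i^*\cap[v-1]|$, let $\Xi_{v,i}(j)$ be the sum of $\xi_{uv}$ over the $j$ smallest points $u$ of $V_i^*$. Let $i(v)$ be the index of the cluster of $v$, and define
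\begin{align*}
D_v&=\max_j\big(-\Xi_{v,i(v)}(j)\big)\ge0,\\
N_v&=\big|\{(i,j)\mid i\ne i(v),\ 0\le j\le\min\{j_0,|V_i^*\cap[v-1]|\},\ \Xi_{v,i}(j)\le D_v\}\big| .
\end{align*}
If $v$ is matched, the correct set is active throughout its race, with score at least $-D_v$ by \eqref{eq:dom}. A wrong set $B\subseteq V_i^*$ with counter $j$ has score at most $-\Xi_{v,i}(j)$. It can therefore be chosen only if $\Xi_{v,i}(j)\le D_v$, and by Lemma~\ref{lm:race} only if $j\le j_0$. So $v$ spends at most $N_v$ queries on wrong sets.

We estimate $N_v$ without conditioning on $\Ev$. By Hoeffding's lemma, $\E e^{-\lambda\xi_{uv}}\le e^{-\lambda\delta+\lambda^2/2}$ for $\lambda\ge0$. Taking $\lambda=2\delta$ shows that $\exp(-2\delta\,\Xi_{v,i(v)}(j))$ is a supermartingale in $j$. The maximal inequality gives $\Pr(e^{\delta D_v}\ge y)\le y^{-2}$ for $y\ge1$, and hence $\E e^{\delta D_v}\le2$. For $i\ne i(v)$, the sum $\Xi_{v,i}(j)$ is independent of $D_v$. Taking $\lambda=\delta$, we get
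\[
\Pr\big(\Xi_{v,i}(j)\le D_v\big)\le\E e^{\delta D_v}\cdot\E e^{-\delta\,\Xi_{v,i}(j)}\le2e^{-\delta^2j/2}.
\]
Summing over $i$ and $j$ gives $\E N_v\le6k/\delta^2$.

The variable $N_v$ depends only on pairs whose larger point is $v$. So $N_1,\dots,N_n$ are independent, and each lies in $[0,k(j_0+1)]$. By Hoeffding's inequality, with probability at least $1-n^{-10}$,
\[
\sum_vN_v\le\frac{6nk}{\delta^2}+k(j_0+1)\sqrt{5n\ln n}=O\left(\frac{nk}{\delta^2}\right),
\]
where we used $\ell^{3/2}=O(\sqrt n)$. The total number of queries is $O(n(k+\ell)/\delta^2+(ks^*)^2)$, which is part (c). \hfill$\square$

\section{Missing proof in Section~\ref{sec:anytime}}\label{app:any}

\subsection{Proof of Theorem~\ref{th:any}}

The running time is polynomial by Theorem~\ref{th:extract}. The permutation is independent of the corruptions, so Lemma~\ref{lm:event} applies to the relabeled instance. Assume $\Ev$.

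Each pair $([m],m)$ is admissible. By Theorem~\ref{th:extract}(a), every extracted set is a part $B=V_i^*\cap[m]$, and so $B'$ is a prefix. If $B'$ is never undecided, Lemma~\ref{lm:race} shows that the points matching it are exactly those of $V_i^*\setminus[m]$. Thus every announced set is a cluster. The extracted sets of a round are disjoint, so the round with sample size $m$ uses at most
\[
\frac{m^2}{2}+n\sum_B\frac{|B|m}{n}\le\frac{3m^2}2
\]
queries.

Now fix a cluster with $|V_i^*|\ge K_1\sqrt{n\ell}/\delta_i$, and let
\[
M=\max\left\{\frac{4K_1^2r_i^2\ell}{\delta_i^2},\ \frac{\sqrt{10c^2nr_i\ell}}{\delta_i}\right\}.
\]
Let $m$ be the first sample size that is at least $\min\{M,n\}$. Then $m\le2M$, so the rounds up to and including this one use $O(M^2)$ queries. This is the bound in the theorem. It remains to show that $V_i^*$ has been announced by the end of this round.

If $m=n$, then $V_i^*$ is extracted by Theorem~\ref{th:extract}(b). There are no races to run, so it is announced.

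Otherwise $m\ge M$. The size of $B=V_i^*\cap[m]$ is hypergeometric with mean $m/r_i\ge4K_1^2\ell$. The Chernoff bound also holds for sampling without replacement \cite{Hoe63}, so $|B|\ge m/(2r_i)$ except with probability $e^{-m/(8r_i)}\le n^{-11}$. By the first term of $M$, this gives $|B|\ge K_1\sqrt{m\ell}/\delta_i$, and $B$ is extracted by Theorem~\ref{th:extract}(b). By the second term,
\[
\frac{|B|m}{n}\ge\frac{m^2}{2r_in}\ge\frac{5c^2\ell}{\delta_i^2}\ge\frac{4c^2\ell}{\delta_i^2}+1 .
\]
Hence $|B'|>4c^2\ell/\delta_i^2$. By Lemma~\ref{lm:race}, $B'$ is never undecided, and $V_i^*$ is announced. A union bound over the at most $n$ clusters completes the proof. \hfill$\square$

\end{document}
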